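# The Exact Price of Covariate Shift in Off-Policy Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

Off-policy temporal-difference learning (TD) with function approximation may diverge or settle on a poor fixed point. The covariate shift method of Hallak and Mannor (2017) and Gelada and Bellemare (2019) responds by reweighting the data with a learned ratio. That ratio is never exact, and we ask how much of the remaining error a better algorithm could avoid. In the worst case, none of it can be avoided. For every Markov chain and sampling distribution, once states may carry irrelevant detail, the best approximation factor attainable by any estimator from independent transitions equals that of TD, with the same constant. In particular, every example on which linear TD diverges yields problems on which no estimator has a finite factor. We then compute the optimal factor. If the $\hat\gamma$-discounted ratio is correct up to relative error $\varepsilon$, it equals $1/\cos(\arcsin(\gamma/\sqrt{\hat\gamma})+\arcsin\varepsilon)$ when $\gamma^2/\hat\gamma+\varepsilon^2<1$, and is infinite otherwise. Finally, for trajectories of a uniformly random behavior policy, we show that multi-step TD attains the optimal trade-off between approximation factor and sample size, up to polynomial terms.

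## Introduction

An agent that learns from a replay memory updates its predictions under a distribution that its target policy did not generate. With function approximation, this mismatch can make TD diverge (Baird 1995; Tsitsiklis and Van Roy 1997). Gradient methods restore convergence (Sutton et al. 2009), but they converge to the TD fixed point, which can be arbitrarily worse than the best available approximation (Kolter 2011).

The covariate shift method treats the mismatch directly. COP-TD (Hallak and Mannor 2017) learns the ratio of the target and behavior stationary distributions. Gelada and Bellemare (2019) learn a discounted ratio with a deep network and use it as a replay priority. They argue by continuity that an approximate ratio should still help. This leaves two questions. How accurate does the ratio need to be? And when it is not accurate enough, does the fault lie with TD or with the data?

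We begin with the second question. An estimator's *approximation factor* compares its error with the least error achievable in its function class. Our main theorem says that no estimator has a smaller worst-case factor than TD. This holds for each Markov chain and sampling distribution separately, provided the states may be dressed with irrelevant detail. The proof turns an arbitrary bad example for TD into an equally bad example for all algorithms.

Earlier optimality results are narrower. Mou, Pananjady, and Wainwright (2023) show that TD's factor is optimal up to constants on-policy. Amortila, Jiang, and Szepesvári (2023) obtain off-policy lower bounds, including infinite ones, from specially built instances. Their bounds are tight up to constants over classes described by two spectral parameters. Perdomo et al. (2023) compare least-squares TD with other linear estimators when the value function is exactly representable. Our theorem covers every chain and every estimator, and it loses no constant.

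The first question then becomes a calculation about TD, which we carry out exactly. The tolerable relative error in the ratio is $\sqrt{1-\gamma^2/\hat\gamma}$. We also show how much whole trajectories help. With a uniformly random behavior policy and a small relative mismatch $\varepsilon$, a finite factor costs about $|\mathcal A|^{\varepsilon^2/(2(1-\gamma))}$ times more data, up to polynomial terms.

## Background

Consider a finite Markov decision process with states $\mathcal S$, actions $\mathcal A$ and discount factor $\gamma\in(0,1)$, and write $H:=1/(1-\gamma)$. The target policy $\pi$ has transition matrix $P=P_\pi$ and stationary distribution $d_\pi$. The behavior policy $\mu$ has stationary distribution $d_\mu$. Each transition produces a random reward $R\in[-1,1]$, whose law may depend on both the current and the next state (Sutton and Barto 2018). With $r(s)$ the expected reward under $\pi$, the value function is $V=(I-\gamma P)^{-1}r$.

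Replaying transitions with priority $\hat c(s)\pi(a\,|\,s)/\mu(a\,|\,s)$ produces samples $(s,R,s')$ with $s\sim d\propto\hat c\,d_\mu$ and $s'\sim P(\cdot\,|\,s)$. We abstract this as follows.

**Definition 1.** A *model* is a tuple $\mathcal M=(\mathcal S,P,d,\nu)$, where the sampling distribution $d$ and the evaluation distribution $\nu$ have full support. A *problem* consists of a model, a reward law and a class $\mathcal F$. The class is a compact convex set of functions $\mathcal S\to[-H,H]$ lying in the span of $k$ features.

Unless marked otherwise, inner products and norms are weighted by $\nu$. We write $D_d$ for the diagonal matrix of $d$ and $e$ for the all-ones vector. Ratios of vectors are taken entrywise.

### Approximation Factors

An estimator knows $\mathcal S$, $\gamma$ and $\mathcal F$ and receives $n$ independent samples. It may be randomized, may use unlimited computation, and may return any function $\hat V$, inside $\mathcal F$ or not.

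**Definition 2.** An estimator has *guarantee* $(\Lambda,\rho)$ on a set of problems if, on each of them, with probability at least $3/4$,
$$\|\hat V-V\|\le\Lambda\,\zeta+\rho,\qquad \zeta:=\min_{f\in\mathcal F}\|f-V\|.$$
The *optimal approximation factor* of a family of models is the infimum of those $\Lambda$ with the following property. For every $k$ and every $\rho>0$, some estimator with some sample size $n$ has guarantee $(\Lambda,\rho)$ on all $k$-feature problems over the family.

The sample size must serve the whole family, so it cannot grow with the number of states. This is the regime in which function approximation is needed.

### TD with Linear Approximation

The *TD estimator* returns any $\hat f\in\mathcal F$ satisfying
$$\sum_{i=1}^n\big(f(s_i)-\hat f(s_i)\big)\big(R_i+\gamma\hat f(s_i')-\hat f(s_i)\big)\le0\quad\text{for all }f\in\mathcal F.\tag{1}$$
These are the fixed points of the batch semi-gradient update projected onto $\mathcal F$, and one exists by Brouwer's theorem. In the interior of $\mathcal F$, (1) is the least-squares TD equation.

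Define
$$M:=D_\nu^{-1}D_d(I-\gamma P),\qquad \omega(\mathcal M):=\min_{v\ne0}\frac{\langle v,Mv\rangle}{\|v\|\,\|Mv\|}.$$
Thus $\omega$ is the cosine of the largest angle through which $M$ turns a vector, the operator angle of Gustafson (1968). Since $\langle v,Mv\rangle=v^\top D_d(I-\gamma P)v$, the expected TD update is stable for all features exactly when $\omega>0$ (see Ghosh and Bellemare 2020). We also use the condition number
$$\Gamma:=\max\big\{\|M^{-1}\|,\ \|d/\nu\|_\infty,\ \|\nu/d\|_\infty,\ \|P^\top d/\nu\|_\infty\big\}.$$
Throughout, $C$ and $c$ denote positive universal constants.

**Proposition 1.** *If $\omega>0$, then with probability at least $0.9$ the TD estimator satisfies*
$$\|\hat f-V\|\le\frac{\zeta}{\omega}+\frac{CH\Gamma^{3/2}}{\omega}\sqrt{\frac kn}.$$

The leading term is a form of the oblique projection bounds of Yu and Bertsekas (2010) and Scherrer (2010). Our contribution is its converse.

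## The Optimality of TD

On a fixed small chain, an estimator with enough data can ignore $\mathcal F$ and learn a table. To give function approximation a role, we let states carry detail that has no effect on the dynamics or on the covariate shift.

**Definition 3.** A *lift* of $\mathcal M$ is specified by a finite set of contexts $\xi$ with distribution $q$, and a finite set $\mathcal X$ partitioned into nonempty blocks $\mathcal X_{s,\xi}$. Each block has an emission distribution $p$, and all these distributions have full support. For $x\in\mathcal X_{s,\xi}$ and $x'\in\mathcal X_{s',\xi'}$,
$$\tilde d(x)=d(s)q(\xi)p(x),\qquad\tilde\nu(x)=\nu(s)q(\xi)p(x),\qquad\tilde P(x'\,|\,x)=P(s'\,|\,s)\,\mathbf 1\{\xi'=\xi\}\,p(x').$$

One may think of $\xi$ as a fixed background and of the emission as fresh pixel noise.

**Lemma 1.** *A lift of a lift is a lift. Lifting preserves $\Gamma$ and the values taken by $d/\nu$ and $P^\top\nu/\nu$. For every $t\geq 0$ the lifted operator satisfies*
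$$\|I-t\tilde M\|\le\max\big\{\|I-tM\|,\ \|e-t\,d/\nu\|_\infty\big\},$$
*with equality when every block has at least two elements.*

A bound on the covariate shift, or on its one-step version $P^\top d/d$, therefore defines a family of models that is closed under lifts. We can now state our main result.

**Theorem 1.** *Let $\mathcal M$ be any model and let $\Lambda\ge0$ satisfy $\Lambda\,\omega(\mathcal M)<1$. There is a $\rho>0$ such that no estimator, at any sample size, has guarantee $(\Lambda,\rho)$ on all one-feature problems over the lifts of $\mathcal M$.*

*Consequently, consider any family of models that is closed under lifts and has bounded $\Gamma$, and let $\omega_*$ be the infimum of $\omega$ over it. If $\omega_*>0$, the optimal approximation factor is exactly $1/\omega_*$, and TD attains it. Otherwise the optimal factor is infinite.*

For a single chain, the optimal factor is given by a one-dimensional convex program.

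**Corollary 1.** *The optimal approximation factor over the lifts of $\mathcal M$ is $(1-\sigma^2)^{-1/2}$, where*
$$\sigma:=\min_{t\ge0}\ \max\big\{\|I-tM\|,\ \|e-t\,d/\nu\|_\infty\big\}.$$
*It is finite if and only if linear TD on $\mathcal M$ is stable for all features.*

The lower bound covers gradient methods, tournament methods (Xie and Jiang 2021), and any method that learns a reweighting from the same samples. It holds even if the estimator is told the base model, and hence the true ratio as a function of $s$. What the estimator lacks is a way to recover $s$ from an unfamiliar observation. A small class containing the true ratio, as assumed by van der Laan and Kallus (2026), supplies prior knowledge of this kind. Theorem 1 shows that some additional knowledge is necessary for any worst-case gain over TD.

### From TD Counterexamples to Lower Bounds

A bad example for TD has a Bellman residual $g$ that is uncorrelated with a feature $\phi$:
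$$\sum_s d(s)\phi(s)g(s)=0.\tag{2}$$
Another estimator has two ways to notice such a residual. It can correlate $g$ with a nonlinear function of $\phi(s)$, or it can use $\phi(s')$ to learn more about $s$.

We close the first route by multiplying the feature and the residual by a context $\xi$. The context is drawn with probability proportional to $\xi^{-2}$ from a large geometric grid. Away from the edge of the grid, the residual mass at feature value $u$ is proportional to
$$\sum_s d(s)\Big(\frac{\phi(s)}{u}\Big)^2\frac{u}{\phi(s)}\,g(s)=\frac1u\sum_sd(s)\phi(s)g(s)=0.$$
Every nonlinear test thus reduces to the one test that TD already performs. The same exponent makes all scales contribute equally to squared norms, so the edge is negligible.

We close the second route by occasionally blanking the feature, and placing all reward information on transitions into blank states.

**Lemma 2.** *For every model $\mathcal M$ and $\eta\in(0,1)$, there is a lift with a set $B$ of states, a feature $\psi$, and a function $U$ with $\|U\|=1$, such that:*

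1. *$\psi=0$ on $B$, and $\tilde P(B\,|\,x)=\tilde\nu(B)=\eta$ for all $x$;*
2. *$\mathbb E_{\tilde d}\big[(I-\gamma\tilde P)U\ \big|\ \psi\big]=0$;*
3. *$\|U-\psi\|^2\le\max\{\omega(\mathcal M),0\}^2+2\eta$.*

It remains to make the names of states uninformative. For this we split states and rename them at random, a standard device (Foster et al. 2022; Jia et al. 2024).

## An Imperfect Covariate Shift

Discounted COP-TD aims at the ratio $\hat d_\pi/d_\mu$, where $\hat d_\pi=(1-\hat\gamma)d_\mu+\hat\gamma P^\top\hat d_\pi$. Suppose the learned ratio $\hat c$ is, up to normalization, within a factor $1\pm\varepsilon$ of this target at every state. With $\nu=\hat d_\pi$ and $d\propto\hat c\,d_\mu$, we then have
$$\hat\gamma P^\top\nu\le\nu,\qquad\frac{\max_s d(s)/\nu(s)}{\min_s d(s)/\nu(s)}\le\kappa:=\frac{1+\varepsilon}{1-\varepsilon}.\tag{3}$$
For $\hat\gamma=1$ and uncorrected data, the quotient in (3) is Gelada and Bellemare's concentration coefficient
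$$K_{\pi,\mu}=\|d_\mu/d_\pi\|_\infty\,\|d_\pi/d_\mu\|_\infty.$$

### The Optimal Approximation Factor

**Theorem 2.** *Let $\gamma^2<\hat\gamma\le1$ and $0\le\varepsilon<1$. Set $\alpha:=\arcsin(\gamma/\sqrt{\hat\gamma})$ and $\beta:=\arcsin\varepsilon$. The infimum of $\omega$ over the models satisfying (3) is $\cos(\alpha+\beta)$. If*
$$\frac{\gamma^2}{\hat\gamma}+\varepsilon^2<1,\tag{4}$$
*then the optimal approximation factor of this family is*
$$\frac1{\cos(\alpha+\beta)},$$
*and TD attains it. If (4) fails, the optimal factor is infinite.*

Bootstrapping turns a vector through an angle of at most $\alpha$, and the ratio error turns it through at most $\beta$. Evaluation breaks down, for every estimator, when the two angles add up to a right angle. The family grows as $\hat\gamma$ decreases, so the factor is also infinite for $\hat\gamma\le\gamma^2$.

At $\varepsilon=0$, (4) is the known sufficient condition $\hat\gamma>\gamma^2$ (Hallak et al. 2016; van der Laan and Kallus 2025). The latter authors also give upper bounds for estimated weights. At $\varepsilon=0$ and $\hat\gamma=1$ we recover the classical on-policy factor $(1-\gamma^2)^{-1/2}$. For $\hat\gamma=1$, combining Theorem 1 of Gelada and Bellemare with the Kantorovich inequality would give the larger factor $1/(\cos\beta-\gamma)$ in the range (4).

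The tolerance in (4) is of order $\sqrt{1-\gamma}$, whereas requiring a contraction in the sampling norm gives order $1-\gamma$. For $\gamma=\hat\gamma=0.99$, the contraction argument allows a ratio error of about $0.5\%$. The true limit is $10\%$.

The theorem also applies to the learning of the ratio itself. The expected update matrix of linear discounted COP-TD is the transpose of the TD matrix with discount $\hat\gamma$ and $d=d_\mu$. It is therefore stable for all features whenever $K_{\pi,\mu}\le K$ and
$$\hat\gamma<\frac{2\sqrt K}{K+1}.$$
This threshold cannot be raised: take two alternating states, $d_\mu\propto(K,1)$ and $\phi=(1,\sqrt K)$. In terms of $K$, Gelada and Bellemare's one-step condition is $\hat\gamma<K^{-1/2}$. The diagonal dominance lemma of Overmars, Goseling, and Boucherie (2025) gives $\hat\gamma<2/(K+1)$.

### Learning from Trajectories

A replay memory usually stores consecutive transitions, which permits multi-step returns. We now determine what they can add.

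As in Gelada and Bellemare's experiments, let $\mu$ be uniform over $|\mathcal A|\ge2$ actions. Let $\pi$ be known and deterministic, with $P_\pi$ irreducible and $K_{\pi,\mu}\le\kappa$, and measure errors under $d_\pi$. The estimator receives independent trajectories of $\mu$ started from $d_\mu$. It chooses their lengths in advance, subject to a total of $n$ steps. With $\varepsilon$ and $\beta$ related to $\kappa$ as above, define for $m\ge1$
$$\omega_m:=\max\{0,\ \cos(\arcsin\gamma^m+\beta)\}.$$

**Theorem 3.** *(a) If $\omega_m>0$, then $m$-step TD has guarantee $(1/\omega_m,\rho)$ with*
$$\rho=\frac{C\kappa^{3/2}H^{5/2}\sqrt{km}}{\omega_m}\sqrt{\frac{|\mathcal A|^m}{n}}.$$

*(b) Let $\Lambda\ge1$ and $\Delta:=1-\Lambda\omega_m>0$. For all sufficiently large $n$, every estimator with guarantee $(\Lambda,\rho)$ on the one-feature problems has*
$$\rho\ge\frac{c\,\Delta^2}{\Lambda m\sqrt\kappa}\sqrt{\frac{|\mathcal A|^{m+1}}{n}}.$$

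The two parts describe a staircase. For $1/\omega_{m+1}\le\Lambda<1/\omega_m$, the best possible value of $n\rho^2$ is $|\mathcal A|^{m+1}$ up to the displayed polynomial terms, and $(m+1)$-step TD achieves it. The first step with a finite factor is
$$m^\star=1+\left\lfloor\frac{\log(1-\varepsilon^2)}{2\log\gamma}\right\rfloor,$$
which is about $1+\varepsilon^2H/2$ for small $\varepsilon$ and large $H$. For $\gamma=0.99$ and $\kappa=2$ we get $m^\star=6$, while the contraction condition $\gamma^m\sqrt\kappa<1$ asks for $35$ steps.

**Corollary 2.** *Fix $|\mathcal A|$ and let $\kappa\le2$ depend on $H$. Guarantees in which $\Lambda$ and $\sqrt n\,\rho$ are bounded by a polynomial in $H$ and $k$, for all $n$, exist if and only if $\varepsilon=O\big(\sqrt{\log H/H}\big)$ as $H\to\infty$.*

## Conclusion

We have shown that the worst-case approximation error of off-policy TD is forced by the data. Given independent transitions and no prior knowledge beyond the value class, no estimator improves on TD's factor. This gives ratio learning a precise target, namely (4), and it identifies the exponential cost of compensating for a larger mismatch with multi-step returns.

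Our lower bounds use state spaces that are large relative to the sample, features that span many scales, and rewards that depend on the next state. It would be useful to know how much can be gained when these are restricted. Our measure of ratio error is uniform over states, and a sharp theory for average errors is a natural next step. We have also not treated control, where the target policy changes during learning.

## Supplementary Material

We repeatedly use one geometric fact: if $\|v-u\|\le\sin\theta\,\|v\|$ with $v\ne0$ and $0\le\theta<\pi/2$, then the angle between $v$ and $u$ is at most $\theta$.

### Proof of Proposition 1

Let $\bar f\in\mathcal F$ attain $\zeta$, and put $b:=\bar f-V$. For $h\in\mathcal F-\bar f$, let $\hat Q(h)$ and $\hat\ell(h)$ be the sample averages of
$$h(s)\big(h(s)-\gamma h(s')\big)\qquad\text{and}\qquad h(s)\big(R+\gamma\bar f(s')-\bar f(s)\big).$$
Their means are $Q(h)=\langle h,Mh\rangle$ and $\ell(h)=-\langle h,Mb\rangle$. Taking $f=\bar f$ in (1) shows that $\hat h:=\hat f-\bar f$ satisfies $\hat Q(\hat h)\le\hat\ell(\hat h)$.

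**Deviation bound.** For $u>0$, let $Z_u$ be the supremum of $|\hat Q-Q|+|\hat\ell-\ell|$ over $h\in\mathcal F-\bar f$ with $\|h\|\le u$. We claim that
$$\mathbb EZ_u\le C_0Hu\sqrt{\Gamma k/n}$$
for a universal $C_0$. By symmetrization it suffices to bound Rademacher averages. By Cauchy–Schwarz in an orthonormal basis, an $L^2$ ball of radius $a$ in a $k$-dimensional space has Rademacher average at most $a\sqrt{k/n}$. TD errors are bounded by $2H$, so this handles $\hat\ell$ with $a=2H\sqrt\Gamma u$.

For $\hat Q$, write the summand as
$$\tfrac14\big(2h(s)-\gamma h(s')\big)^2-\tfrac14\big(\gamma h(s')\big)^2.$$
Both bracketed expressions are linear in $h$, are bounded by $6H$, and have $L^2$ norm at most $3\sqrt\Gamma u$. Composing with an $L$-Lipschitz function that vanishes at zero multiplies a Rademacher average by at most $2L$ (Ledoux and Talagrand 1991, Theorem 4.12). Applying this with $L=12H$ proves the claim.

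Set
$$\delta:=10C_0H\sqrt{\Gamma k/n},\qquad t:=\frac{\zeta+3\Gamma\delta}{\omega},\qquad u:=3t.$$
By Markov's inequality, $Z_u\le\delta u$ with probability at least $0.9$. We work on this event.

**Inside the ball.** Suppose $h\in\mathcal F-\bar f$ satisfies $\|h\|\le u$ and $\hat Q(h)\le\hat\ell(h)$. Put $v:=h+b$. Then $\langle h,Mv\rangle=Q(h)-\ell(h)\le3\delta t$, so
$$\omega\|v\|\,\|Mv\|\le\langle v,Mv\rangle\le\zeta\|Mv\|+3\delta t.$$
If $\|v\|>t$, then $\|Mv\|>t/\Gamma$, and dividing by $\|Mv\|$ gives $\omega\|v\|<\zeta+3\Gamma\delta=\omega t$. This is a contradiction, so $\|h+b\|\le t$.

**Localization.** Suppose $\|\hat h\|>u$. Take $h=\lambda\hat h$ with $\|h\|=u$ and $0<\lambda<1$. By convexity $h\in\mathcal F-\bar f$, and
$$\hat Q(h)\ge\omega u^2/\Gamma-\delta u\ge0.$$
By homogeneity $\hat Q(h)\le\lambda\hat\ell(h)$, and hence $\hat Q(h)\le\hat\ell(h)$. The previous step gives $\|h\|\le t+\zeta\le2t<u$, a contradiction.

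Thus $\|\hat h\|\le u$, and therefore $\|\hat f-V\|=\|\hat h+b\|\le t$. ∎

### Proof of Lemma 1

Two successive lifts form one lift, whose context is the pair of contexts and whose emission is the composition of the two emissions.

For $x\in\mathcal X_{s,\xi}$, each of $\tilde d$, $\tilde\nu$, $\tilde P^\top\tilde d$ and $\tilde P^\top\tilde\nu$ equals the corresponding base quantity at $s$ times $q(\xi)p(x)$. All their ratios are therefore preserved.

Decompose $L^2(\tilde\nu)$ orthogonally into the functions that are constant on each block and the functions with mean zero on each block. On the first subspace, $\tilde M$ acts as one copy of $M$ per context. On the second, $\tilde P$ vanishes and $\tilde M$ is multiplication by $d(s)/\nu(s)$. Both subspaces are invariant. This gives the statement about $\|I-t\tilde M\|$. It also gives
$$\|M^{-1}\|\le\|\tilde M^{-1}\|\le\max\{\|M^{-1}\|,\|\nu/d\|_\infty\},$$
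so $\Gamma$ is preserved. ∎

### Proof of Lemma 2

Write $\omega_+:=\max\{\omega,0\}$.

**A bad example for TD.** There is a unit vector $v$ with $\langle v,Mv\rangle=\omega_+\|Mv\|$. If $\omega\ge0$, take a minimizer in the definition of $\omega$. Otherwise, note that $\langle e,Me\rangle=1-\gamma>0$, so the minimizer is not a multiple of $e$. The segment joining the two then avoids zero, and the intermediate value theorem gives $v$.

Put
$$\phi:=v-\frac{\langle v,Mv\rangle}{\|Mv\|^2}Mv,\qquad g:=(I-\gamma P)v.$$
Then $\|v-\phi\|=\omega_+$ and $\langle\phi,Mv\rangle=0$. The latter identity is (2).

**Rescaling.** Let $\mathcal S_1:=\{s:\phi(s)\ne0\}$. Let $G$ be the multiplicative group of reals generated by $-1$ and the values $\phi(s)$, $s\in\mathcal S_1$. Its positive part is finitely generated and torsion-free, so $G\cong\{\pm1\}\times\mathbb Z^j$ for some $j\ge0$. Let $\Xi\subset G$ correspond to $\{\pm1\}\times\{-L,\dots,L\}^j$, and set
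$$q(\xi):=\frac{\xi^{-2}}{Z},\qquad Z:=\sum_{\xi\in\Xi}\xi^{-2}.$$
Take the lift with these contexts and singleton blocks. Define $U_0(s,\xi):=\xi v(s)$ and $\psi_0(s,\xi):=\xi\phi(s)$. Then
$$\|U_0\|^2=\frac{|\Xi|}{Z},\qquad\|U_0-\psi_0\|=\omega_+\|U_0\|,\qquad\big((I-\gamma\tilde P)U_0\big)(s,\xi)=\xi g(s).$$

Call $u\in G$ *interior* if $u/\phi(s)\in\Xi$ for every $s\in\mathcal S_1$. For interior $u$, (2) gives
$$\mathbb E_{\tilde d}\big[\xi g(s)\,\mathbf 1\{\psi_0=u\}\big]=\frac1{Zu}\sum_{s\in\mathcal S_1}d(s)\phi(s)g(s)=0.$$
The left side also vanishes for $u=0$, because $q$ is symmetric under $\xi\mapsto-\xi$. Thus $b:=\mathbb E_{\tilde d}[\xi g(s)\,|\,\psi_0]$ is zero wherever $\psi_0$ is zero or interior.

At any other point, $\xi$ belongs to
$$\partial\Xi:=\{\xi\in\Xi:\ \xi\phi(s)/\phi(s')\notin\Xi\text{ for some }s,s'\in\mathcal S_1\}.$$
By Jensen's inequality, $\|b\|_{\tilde d}^2\le\|g\|_\infty^2|\partial\Xi|/Z$. The quotients $\phi(s)/\phi(s')$ act as finitely many fixed translations of $\mathbb Z^j$, so $|\partial\Xi|/|\Xi|\to0$ as $L\to\infty$. Hence $\|b\|_{\tilde d}=o(\|U_0\|)$.

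**Removing the edge.** Put $U:=U_0-(I-\gamma\tilde P)^{-1}b$. Then $\mathbb E_{\tilde d}[(I-\gamma\tilde P)U\,|\,\psi_0]=0$ exactly.

The operator $(I-\gamma\tilde P)^{-1}$ acts separately and identically in each context. Its norm from $L^2(\tilde d)$ to $L^2(\tilde\nu)$ therefore does not depend on $L$, and $\|U-U_0\|=o(\|U_0\|)$. For large $L$ we obtain $U\ne0$ and
$$\|U-\psi_0\|^2\le(\omega_+^2+\eta)\|U\|^2.$$
Divide both $U$ and $\psi_0$ by $\|U\|$.

**Blanking.** Split each state into a blank copy, emitted with probability $\eta$, and a normal copy. Let $B$ be the set of blank copies. Keep $U$ unchanged, and let $\psi$ equal $\psi_0$ on normal copies and $0$ on $B$.

Property 1 is immediate. Property 2 holds because blankness is independent of $(s,\xi)$, and $\psi$ is a function of $\psi_0$ and blankness. Property 3 follows from
$$\|U-\psi\|^2=(1-\eta)\|U-\psi_0\|^2+\eta.\qquad∎$$

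### Two Problems That Look Alike

Take the lift given by Lemma 2, and from now on write $g:=(I-\gamma\tilde P)U$. Let $\tau>0$ be small enough that $\tau\|g\|_\infty\le\eta$ and $\tau\|\psi\|_\infty\le H$. Let $\mathcal F:=\{\theta\psi:0\le\theta\le\tau\}$. We define two problems, both with rewards in $\{\pm1\}$.

- In the *null* problem, rewards are fair coins. The value function is $0$, and $\zeta=0$.
- In the *alternative*, $\mathbb E[R\,|\,x,x']=\tau g(x)\mathbf 1\{x'\in B\}/\eta$. The expected reward is $\tau g$, so the value function is $\tau U$ and $\zeta\le\tau\|U-\psi\|$.

Under the alternative, properties 1 and 2 give, for any function $F$,
$$\mathbb E\big[R\,F(\psi(x),\psi(x'))\big]=\tau\,\mathbb E_{\tilde d}\big[g(x)F(\psi(x),0)\big]=0.\tag{5}$$
The triple $(\psi(x),R,\psi(x'))$ therefore has the same law in both problems.

By the *feature-level data* we mean the data with every state replaced by its feature value. The next lemma applies both to independent transitions and to trajectories.

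**Lemma 3.** *Consider two one-feature problems that differ only in their rewards. Suppose the first has value function $0\in\mathcal F$, and the second has value function $V$ and approximation error $\zeta$. Suppose their feature-level data are within total variation distance $1/4$. If an estimator has guarantee $(\Lambda,\rho)$ on all problems obtained from these two by splitting and renaming states, then*
$$\rho\ge(\|V\|-\Lambda\zeta)/3.$$

*Proof.* Split each state $x$ into $\lceil N\nu(x)\rceil$ copies, one of which is emitted uniformly at random at each visit. Rename the copies by a uniformly random permutation that preserves the feature. The resulting state set and class $\mathcal F$ do not depend on the permutation.

The data contain at most $2n$ visits. With probability at least $1-4n^2/(N\min_x\nu(x))$, no copy appears twice. In that case, conditionally on the underlying states, actions and rewards, the observed names are uniformly random distinct elements of the corresponding level sets of the feature.

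Up to an error that vanishes as $N\to\infty$, the data are thus the same randomization of the feature-level data in both problems. For large $N$, the two data laws, averaged over the permutation, are at total variation distance less than $1/2$.

For large $N$, every copy also has $\nu$-mass between $1/(2N)$ and $1/N$. Let $\|f\|_*^2$ be $1/N$ times the sum of $f^2$ over all copies. This norm does not depend on the permutation, and $\|f\|\le\|f\|_*\le\sqrt2\|f\|$.

The event $\|\hat V\|_*\le\sqrt2\rho$ has probability at least $3/4$ in the first problem, and so more than $1/4$ in the second. There it must intersect the event $\|\hat V-V\|\le\Lambda\zeta+\rho$. On the intersection, $\|V\|\le\Lambda\zeta+(1+\sqrt2)\rho$. ∎

### Proof of Theorem 1

Since $\Lambda\omega_+<1$, we can choose $\eta$ with $\Lambda\sqrt{\omega_+^2+2\eta}<1$. Form the null and alternative problems above. Neither depends on $n$, and by (5) their feature-level data have the same law for every $n$. Splitting and renaming produce further lifts of $\mathcal M$. By Lemma 3, any guarantee $(\Lambda,\rho)$ must satisfy
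$$\rho\ge\frac\tau3\Big(1-\Lambda\sqrt{\omega_+^2+2\eta}\Big)>0.$$
The right side does not depend on $n$, which proves the first claim.

Now consider a family closed under lifts. If $\Lambda\omega_*<1$, then some member has $\Lambda\omega<1$, and the first claim rules out the factor $\Lambda$. If $\omega_*>0$ and $\Gamma$ is bounded, Proposition 1 gives TD the factor $1/\omega_*$ with a remainder that tends to zero uniformly over the family. ∎

### Proof of Corollary 1

Taking $t=0$ shows that $\sigma\le1$. If $\omega(\mathcal M)>0$, a small $t>0$ gives $\sigma<1$. Conversely, if $\sigma<1$, Lemma 1 and the geometric fact give $\omega\ge\sqrt{1-\sigma^2}$ on every lift, including $\mathcal M$ itself. So $\sigma=1$ exactly when $\omega(\mathcal M)\le0$, and Theorem 1 then gives an infinite factor.

Suppose $\sigma<1$, and take a lift whose blocks all have two elements. Then $\sigma=\min_t\|I-t\tilde M\|$, attained at some $t_0>0$. We need Gustafson's min-max identity, whose short proof we recall.

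Consider the derivative of $\|(I-t\tilde M)v\|^2$ at $t_0$, as $v$ ranges over the top unit singular vectors of $I-t_0\tilde M$. By optimality of $t_0$, it can be neither always positive nor always negative. These vectors form a connected set up to sign, so the derivative vanishes at some $v$. For that $v$,
$$\sigma^2=\min_t\|v-t\tilde Mv\|^2=1-\frac{\langle v,\tilde Mv\rangle^2}{\|\tilde Mv\|^2}.$$
Hence $\omega_*=\sqrt{1-\sigma^2}$, and Theorem 1 applies. ∎

### Proof of Theorem 2

**The angle is at most $\alpha+\beta$.** By Jensen's inequality and (3), $\|\gamma Pv\|\le\sin\alpha\,\|v\|$. So $I-\gamma P$ turns any vector through an angle of at most $\alpha$.

Let $w:=d/\nu$ and $t:=2/(\max w+\min w)$. Then $\|e-tw\|_\infty\le\varepsilon$, so multiplication by $w$ turns any vector through an angle of at most $\beta$. This is the Kantorovich inequality. The triangle inequality for angles gives $\omega\ge\cos(\alpha+\beta)$.

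**A planar configuration.** Write $u(\theta):=(\cos\theta,\sin\theta)$. Let $\theta_0:=\pi/4-\beta/2$, so that $\tan\theta_0=\kappa^{-1/2}$. Put
$$y:=u(\theta_0),\qquad x:=u(\theta_0+\pi/2-\alpha).$$
Then
$$x-(\sin\alpha)\,y=(\cos\alpha)\,u(\theta_0+\pi/2),\qquad\mathrm{diag}(\kappa,1)\,u(\theta_0+\pi/2)=\sqrt\kappa\,u(\pi-\theta_0).$$
So $\mathrm{diag}(\kappa,1)(x-(\sin\alpha)y)$ makes an angle of exactly $\alpha+\beta$ with $x$.

The direction of $x$ lies strictly between $\theta_0$ and $\pi-\theta_0$. Therefore $D:=y_1^2-x_1^2=x_2^2-y_2^2$ is positive.

**Realizing it by a shift.** Define $z\in\ell^2(\mathbb Z)$ by $z_0=1$ and, for $i\ge1$,
$$z_{-i}=(x_1/y_1)^i,\qquad z_i=(y_2/x_2)^i.$$
Let $(Sz)_i:=z_{i+1}$. On the negative indices, $z=(x_1/y_1)Sz$ and $Sz$ has norm $y_1/\sqrt D$. On the nonnegative indices, $Sz=(y_2/x_2)z$ and $z$ has norm $x_2/\sqrt D$.

There are thus two orthonormal vectors, supported on the two half-lines, in whose coordinates $z=x/\sqrt D$ and $Sz=y/\sqrt D$. Let $W$ multiply the entries with negative index by $\kappa$. The angle between $z$ and $W(z-(\sin\alpha)Sz)$ is then $\alpha+\beta$.

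Now take the deterministic cycle $-L\to\cdots\to L\to-L$. Let $\nu(i)\propto\hat\gamma^i$, and let $d/\nu$ be proportional to $\kappa$ for $i<0$ and to $1$ for $i\geq 0$. This model satisfies (3).

Put $v(i):=\hat\gamma^{-i/2}z_i$. Multiplication by $\hat\gamma^{i/2}$ maps $L^2(\nu)$ into $\ell^2$ and preserves angles. It sends $v$ to the truncation of $z$. It sends $\gamma Pv$ to the truncation of $(\sin\alpha)Sz$, except in coordinate $L$, where the value is $\gamma\hat\gamma^Lz_{-L}\to0$. Hence the angle between $v$ and $Mv$ tends to $\alpha+\beta$ as $L\to\infty$.

**Conclusion.** By Lemma 1 the family (3) is closed under lifts, and on it
$$\Gamma\le\max\{\kappa/(1-\sin\alpha),\ \kappa/\hat\gamma\}.$$
Condition (4) is equivalent to $\alpha+\beta<\pi/2$. Theorem 1 completes the proof. ∎

### Proof of Theorem 3

Write $a:=|\mathcal A|$.

**Part (a).** Request $\lfloor n/m\rfloor$ trajectories of length $m$, and keep those whose actions all agree with $\pi$. Each is kept with probability $a^{-m}$, whatever its initial state. The kept trajectories are independent samples from the model $(\mathcal S,P_\pi^m,d_\mu,d_\pi)$, with discount $\gamma^m$ and reward $\sum_{i<m}\gamma^iR_i$. The value function is unchanged.

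The proof of Proposition 1 applies, because the functions in $\mathcal F$ are still bounded by $H$ and their TD errors by $2H$. Theorem 2 gives $\omega\ge\omega_m$, and $\Gamma\le\kappa H$.

If $n$ exceeds a large constant times $ma^m$, a Chernoff bound shows that at least $n/(4ma^m)$ trajectories are kept with probability at least $0.9$. The claim follows. For smaller $n$, the stated $\rho$ exceeds $2H$ once $C$ is large enough, and any element of $\mathcal F$ meets the guarantee.

**Part (b): the one-step model.** Let $\eta:=\Delta^2/(16\Lambda^2)$. Apply Theorem 2 and Lemma 2 with discount $\gamma^m$ and $\hat\gamma=1$. Dropping tildes, we obtain a model $(\mathcal X,P,d,\nu)$ satisfying (3), together with $B$, $\psi$, $U$ and $g=(I-\gamma^mP)U$, such that $\|U-\psi\|^2\le\omega_m^2+3\eta$.

To make the chain irreducible, replace $P$ by $(1-\lambda)P+\lambda e\nu^\top$. Keep $g$, recompute $U=(I-\gamma^mP)^{-1}g$, and rescale $U$, $g$ and $\psi$ together so that $\|U\|=1$. Stationarity of $\nu$ and properties 1 and 2 persist. By continuity, for small $\lambda>0$,
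$$\|U-\psi\|\le\sqrt{\omega_m^2+4\eta}\le\omega_m+\frac{\Delta}{2\Lambda}.\tag{6}$$

**The decision process.** We stretch each transition over $m$ steps. The idea of lengthening an instance to neutralize trajectory data is due to Jia et al. (2024).

The states are pairs $(x,i)$ with phase $i\in\{1,\dots,m\}$, and $\pi$ always plays the same action.

- For $i<m$, the target action leads to $(x,i+1)$ with reward $0$.
- For $i=m$, the target action leads to $(x',1)$ with $x'\sim P(\cdot\,|\,x)$. It pays the null or the alternative reward for $(x,x')$. We call this step a *move*.
- Every other action pays $0$ and draws the next state from $d_0:=d\otimes\mathrm{unif}$.

The chain $P_\pi$ is irreducible, $d_\pi=\nu\otimes\mathrm{unif}$, and
$$d_\mu=(1-1/a)\sum_{t\ge0}a^{-t}(P_\pi^\top)^td_0.\tag{7}$$
Upper and lower bounds on $d_0$ by multiples of $d_\pi$ are preserved by $P_\pi^\top$. Hence $K_{\pi,\mu}\le\kappa$.

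Take the feature $\gamma^{m-i}\psi(x)$, and let $\mathcal F$ consist of its multiples by $\theta\in[0,\tau]$. The null value function is $0$. The alternative value function is $V(x,i)=\tau\gamma^{m-i}U(x)$. Thus $\|V\|\ge\tau/\sqrt m$ and $\zeta\le\|V\|\,\|U-\psi\|$. By (6),
$$\|V\|-\Lambda\zeta\ge\frac{\tau\Delta}{2\sqrt m}.\tag{8}$$

**The information in the data.** By (7), we may generate each trajectory by starting from $d_0$ and prefixing a geometric number of target actions. Reveal these prefixes and all phases, which can only increase the divergence between the two problems.

Condition on the actions and phases, whose law is the same in both problems. The non-target actions cut the data into independent *runs*. A run with $j$ moves is a path $x_0\sim d,\ x_1,\dots,x_j$ of $P$, together with its rewards.

By (5), a run with $j\le1$ has the same feature-level law in both problems. For $j\ge2$, we reveal the states as well. A sign with mean $\theta$ has Kullback–Leibler divergence at most $\theta^2$ from a fair sign. Each $x_l$ has law at most $\kappa\nu$, and $\|g\|\le2$. The run therefore contributes at most
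$$\sum_{l<j}\frac{\tau^2}{\eta}\,\mathbb E\,g(x_l)^2\le\frac{4j\kappa\tau^2}{\eta}.$$

There are at most $2n$ positions at which a run can start. The number $T$ of target actions in a run is stochastically dominated by a sum of two independent geometric variables, one of which accounts for the prefix. This gives $\Pr(T\ge l)\le(l+1)a^{-l}$. A run with at least $i+1$ moves has $T\ge im+1$, so
$$\mathbb E\big[j\,\mathbf 1\{j\ge2\}\big]\le2\sum_{i\ge1}(im+2)\,a^{-(im+1)}\le24\,m\,a^{-(m+1)}.$$
The divergence of the alternative feature-level data from the null is therefore at most
$$\frac{192\,nm\kappa\tau^2}{\eta\,a^{m+1}}.$$

Choose
$$\tau^2:=\frac{\eta\,a^{m+1}}{1536\,nm\kappa}.$$
This value is admissible for all large $n$, since $g$ and $\psi$ do not depend on $n$. The divergence is at most $1/8$, so by Pinsker's inequality the total variation distance is at most $1/4$.

Splitting and renaming preserve irreducibility and $K_{\pi,\mu}$. The two policies reveal nothing about the renaming, because neither depends on the state. Lemma 3 and (8) give $\rho\ge\tau\Delta/(6\sqrt m)$. Substituting $\tau$ and $\eta$ yields the stated bound. ∎

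### Proof of Corollary 2

We have $\omega_m>0$ exactly when $\gamma^m<\cos\beta$, that is, when $m\ge m^\star$. For $\kappa\le2$ and $H\geq 2$, $m^\star$ is of order $1+\varepsilon^2H$. It therefore suffices to show that polynomial guarantees exist exactly when $m^\star=O(\log H)$.

If $m^\star\ge2$, apply Theorem 3(b) with $m=m^\star-1$ and $\Delta=1$. For large $n$ it gives
$$\Lambda\sqrt n\,\rho\ge c\,|\mathcal A|^{m^\star/2}/m^\star.$$
A polynomial bound on the left side forces $m^\star=O(\log H)$.

Conversely, take $m=m^\star+1$, so that $\gamma^m\le\gamma\cos\beta$. Since $\arcsin$ has derivative at least one,
$$\pi/2-\beta-\arcsin\gamma^m\ge(1-\gamma)\cos\beta.$$
Hence $\omega_m\ge c/H$. When $m^\star=O(\log H)$, Theorem 3(a) gives a polynomial guarantee. ∎
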